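\documentclass[aps,prx,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\kett}[1]{|#1\rangle\!\rangle}
\newcommand{\braa}[1]{\langle\!\langle #1|}

\begin{document}

\title{A Lee--Yang theorem for random quantum circuits with global time reversal symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
At infinite local dimension $q$, the spectral form factor (SFF) of the random phase model with global time reversal symmetry (TRS) is known to be the partition function of an Ising ferromagnet, with TRS breaking as the magnetic field. We prove that the Lee--Yang circle theorem, the central analytic property of ferromagnets, holds exactly at every $q\geq2$. It applies to the averaged SFF of any globally TRS circuit whose first half consists of independent two-site gates with a Haar-random one-site unitary on every wire. The two-site gates, the geometry and the depth are arbitrary. The mechanism is that the two-replica weights of every two-site unitary are squared moduli of free-fermion amplitudes, and the theorem fails for general gates on more sites. The same structure governs averaged purities, collision probabilities and linear cross-entropies. If TRS is broken at a fixed strength on every wire, or equivalently if every wire is noisy, the free energy is analytic, the correlation length is bounded, and a deterministic polynomial-time algorithm computes the averaged SFF to any relative accuracy. For Haar-random gates, a randomised polynomial-time algorithm does so on every architecture with no breaking at all. The averaged collision probability, the standard measure of anticoncentration, can therefore be approximated efficiently for every Haar-random circuit.
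\end{abstract}

\maketitle

\section{Introduction}

Interacting quantum systems rarely admit exact solutions, and much of what is known about their chaotic dynamics comes from averaging. At long times their spectral statistics are expected to agree with random matrix theory (RMT)~\cite{BGS}. At earlier times locality still matters, and random quantum circuits have become the standard setting in which to study its effects~\cite{NVH,CDC}. Averaging over the gates turns a circuit into a classical spin model whose spins record how Feynman paths are paired.

Time reversal symmetry (TRS) yields the simplest such model for the \textit{spectral form factor} (SFF), $K=\overline{|\Tr U|^2}$, because a path can be paired either with itself or with its reverse. Wu, Shivam and Chan~\cite{WSC} isolated this choice by studying circuits $U=W^TW$, which have \textit{global} TRS and no other symmetry. For the random phase model at local dimension $q\to\infty$, they found that $K$ is the partition function of an Ising ferromagnet, and that breaking TRS turns on a magnetic field. They recovered the resulting scaling function from a Ginibre model and supported it with one-dimensional numerics. They left the analysis of finite $q$ and of higher dimensions to future work.

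Is the emergent model still a ferromagnet for qubits, and for the gates of a real device? There are reasons for doubt. At finite $q$ a general gate produces a four-spin vertex with weights of both signs. The monotonicity familiar from ferromagnets also fails, since adding a random gate can move a circuit away from its RMT limit~\cite{censor}. A different test comes from Lee and Yang~\cite{LY}: as a polynomial in the fugacity of the field, the partition function of a ferromagnet has all its zeros on the unit circle. This property confines phase transitions to zero field, and it is a basis for efficient algorithms.

In this paper we prove that the SFF passes this test for every choice of two-site gates, provided that they are interleaved with random one-site unitaries. Section~\ref{sec:overview} summarises the results and earlier work, and Sec.~\ref{sec:models} defines the models. Section~\ref{sec:diag} develops the diagrammatical approach. Sections~\ref{sec:sff}, \ref{sec:bulk} and \ref{sec:alg} treat the zeros of the SFF, TRS breaking in the bulk, and algorithms. Section~\ref{sec:outlook} concludes. The longer proofs are in the appendices.

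\section{Results overview}\label{sec:overview}

Let $W$ be a circuit on $n$ qudits made of arbitrary independent two-site gates, with a Haar-random one-site unitary on every wire. Break the TRS of $U=W^TW$ by applying a unitary $v$ to each site, and put $z=\Tr(v\bar v)/q$. The SFF is then a polynomial in $z$, and exact TRS corresponds to $z=1$. Our main result is that
\begin{equation}\label{eq:main}
K(z)=\prod_{j=1}^n\frac{z-e^{i\theta_j}}{q^{-1}-e^{i\theta_j}}\qquad\text{with real }\theta_1,\dots,\theta_n .
\end{equation}
For uncoupled sites all the zeros sit at $-1$. In the RMT limit $K=(1+z^n)/(1+q^{-n})$, and they are equally spaced. Equation~\eqref{eq:main} says that two-body dynamics can only move them along the circle.

The two-replica spin model is well established, both for Haar-random gates~\cite{NVH,HJ,DHB} and for general gates with one-site randomisation~\cite{Kuo,Gao,Ware}, as is the reading of noise as a field. Versions with TRS appear in Refs.~\cite{WSC,Khanna,Harkin}. The basis that we use is that of the shadow enumerator~\cite{Rains}, applied to random circuits in Ref.~\cite{BAC}. For Haar-random two-site gates the known honeycomb weights, $1/q$ and $-1/q^2$, lie in the range $[-1,1]$ allowed by Lee and Yang, so that case is close to their original theorem. A general gate has no such pair form, and our main new step is Lemma~\ref{lem:fermion}, which covers all gates at once. We combine it with classical tools~\cite{Asano,SF,COSW}. In particular, Lee--Yang conditions on four-leg vertices go back to Suzuki and Fisher~\cite{SF}. Such tensors have recently been studied for Hamiltonians~\cite{WBGL}. The zeros examined in Ref.~\cite{Jiang} are those of individual Loschmidt amplitudes, a different object.

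Existing methods evaluate two-replica averages either by tensor contraction, at a cost exponential in $n$ for general architectures, or by sampling, with additive error~\cite{Braccia,BAC}. Recent theorems show convergence to RMT values at logarithmic depth~\cite{Li,Cho}, but do not evaluate the averages before that time. Truncating the expansion in Pauli paths~\cite{AGLLV} is controlled once the circuit anticoncentrates. We know of no earlier polynomial-time algorithm with relative error for general architectures and depths.

Our results, all for ensemble averages over the circuits of Sec.~\ref{sec:models}, are as follows.
\begin{itemize}
\item The circle theorem holds for every $q$, geometry, depth and choice of two-site gates [Theorem~\ref{thm:circle}]. It also holds for the generating function of averaged purities [Corollary~\ref{cor:purity}].
\item In any dimension, the SFF equals, up to normalisation, the partition function of an open Ising chain whose domain wall weights lie in $[-1,1]$ [Corollary~\ref{cor:chain}].
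\item TRS breaking or noise of fixed strength on every wire excludes phase transitions of the two-replica free energy and bounds the correlation length [Theorem~\ref{thm:bulk}].
\item The SFF, the collision probability and the linear cross-entropy can be approximated in polynomial time for arbitrary two-site gates with such breaking, and for Haar-random gates without it [Theorem~\ref{thm:alg}].
\end{itemize}
We prove nothing about the Floquet ramp or about individual samples, and we do not derive the scaling function of Ref.~\cite{WSC}.

\section{Models}\label{sec:models}

\subsection{Random quantum circuits}

A circuit $W$ is a finite sequence of gates acting on $n$ qudits of dimension $q\geq2$, in any fixed arrangement. The gates cut the world lines into \textit{wires}, including an initial and a final wire for each qudit. We write $\E$ for the set of wires. We call $W$ \textit{admissible} if
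\begin{enumerate}
\item each wire carries a Haar-random one-site unitary;
\item each gate is either a two-site unitary drawn from an arbitrary distribution, or a Haar-random unitary on any number of sites;
\item all these unitaries are independent.
\end{enumerate}
The distributions may be deterministic and may differ from gate to gate. The global TRS circuit is $U=W^TW$.

This class contains the global TRS Haar-random model without local TRS of Ref.~\cite{WSC}, because Haar-random gates absorb the one-site unitaries. It also contains circuits of CZ, iSWAP or random phase gates. It does not contain the random phase model exactly as defined there, which has no one-site unitaries between overlapping phase gates.

\subsection{TRS-breaking mechanisms}

We use versions of the two mechanisms of Ref.~\cite{WSC}. The first acts at a single instant. For fixed one-site unitaries $v_i$, let
\begin{equation}
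K(z_1,\dots,z_n)=\overline{|\Tr (UV)|^2},\qquad V=\bigotimes_i v_i,\qquad z_i=\frac{\Tr(v_i\bar v_i)}{q}\in[-1,1].
\end{equation}
The number $z_i$ is the weight of the time-reversed pairing relative to the time-parallel one. We will see that $K$ depends on $V$ only through the $z_i$ and is affine in each, so it extends to complex $z_i$.

The second mechanism acts in the bulk. Here $U=W_1^TW_2$, where $W_1$ and $W_2$ share their gates, and wire $e$ of $W_a$ carries $u'_ev_e^{(a)}u_e$. The unitaries $u_e,u_e'$ are Haar-random, and the pairs $(v_e^{(1)},v_e^{(2)})$ are independent of each other and of everything else. The strength of the breaking is
\begin{equation}\label{eq:gamma}
\gamma_e=\frac{q^2-\overline{|\Tr v_e^{(1)\dagger}v_e^{(2)}|^2}}{q^2-1},
\end{equation}
and we assume $\gamma_e\le1$. We set $V=1$ when using this mechanism.

\subsection{Two-replica averages}

More generally, evolve two replicas with the same admissible circuit. On wire $e$, insert a completely positive map $\mathcal N_e$ between $u_e\otimes u_e$ and $u_e'\otimes u_e'$, acting on the two copies of that qudit. If $\Lambda$ is the resulting map, a \textit{two-replica average} is
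\begin{equation}
Z=\overline{\Tr\Big[\bigotimes_iF_i\;\Lambda\Big(\bigotimes_i\rho_i\Big)\Big]},
\end{equation}
where $\rho_i$ and $F_i$ are nonzero positive semidefinite operators on $\mathbb C^q\otimes\mathbb C^q$.

The SFF has this form. With $\kett v=\sum_{ab}v_{ab}|ab\rangle$ we have $\Tr(W_1^TW_2V)=\braa1W_2\otimes W_1\kett V$, so that $\rho_i=\kett{v_i}\braa{v_i}$ and $F_i=\kett1\braa1$. Other choices describe one-site noise, unital or not, and one-site measurements.

\section{Diagrammatical approach}\label{sec:diag}

\subsection{Singlet diagrams}

Let $S$ swap the two copies of a qudit. For $\sigma\in\{0,1\}$ define
\begin{equation}
\Pi_\sigma=\frac{1+(-1)^\sigma S}2,\qquad d_\sigma=\Tr\Pi_\sigma,\qquad \pi_\sigma=\frac{d_\sigma}{q^2}=\frac{q+(-1)^\sigma}{2q}.
\end{equation}
We call $\sigma=1$ a \textit{singlet}. For a string $\sigma$, the symbols $\Pi_\sigma,d_\sigma,\pi_\sigma$ denote products over sites, and $|\sigma|$ counts singlets. By Schur's lemma, a Haar-random one-site unitary acts on average as $X\mapsto\sum_\sigma\Tr(\Pi_\sigma X)\Pi_\sigma/d_\sigma$. Hence $Z$ is the contraction of a network with a binary index at each end of each wire. Its tensors are
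\begin{equation}\label{eq:tensors}
\begin{aligned}
\rho_i(\sigma)&=\Tr(\Pi_\sigma\rho_i), & F_i(\sigma)&=\Tr(F_i\Pi_\sigma)/d_\sigma,\\
M_e(\sigma'|\sigma)&=\Tr[\Pi_{\sigma'}\mathcal N_e(\Pi_\sigma)]/d_\sigma,\quad & G(\sigma'|\sigma)&=\overline{\Tr[\Pi_{\sigma'}\,g^{\otimes2}\,\Pi_\sigma\, g^{\dagger\otimes2}]}/d_\sigma ,
\end{aligned}
\end{equation}
where $g$ is a gate. All entries are nonnegative. Since $g^{\otimes 2}$ is unitary and commutes with the total swap, $G$ is a stochastic matrix that preserves the measure $\pi$ and the parity of $|\sigma|$. For a Haar-random gate on $m$ sites, Schur's lemma gives
\begin{equation}\label{eq:haar}
G(\sigma'|\sigma)=\sum_{\tau=0,1}\mathbf 1\big[|\sigma|\equiv\tau\big]\,\frac{d_{\sigma'}}{D_\tau}\,\mathbf 1\big[|\sigma'|\equiv\tau\big],\qquad D_\tau=\frac{q^m(q^m+(-1)^\tau)}2 ,
\end{equation}
with congruences modulo 2.

Let $P(\sigma'|\sigma)$ be the transition matrix of the whole circuit. For the SFF, $\rho_i(\sigma)=q[1+(-1)^\sigma z_i]/2$ and $F_i(\sigma)=2\delta_{\sigma0}/(q+1)$. Therefore
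\begin{equation}\label{eq:K}
K(z_1,\dots,z_n)=\Big(\frac q{q+1}\Big)^n\sum_\sigma P(0|\sigma)\prod_i\big[1+(-1)^{\sigma_i}z_i\big].
\end{equation}

With bulk TRS breaking, $M_e$ is stochastic and preserves $\pi$. It therefore has the form
\begin{equation}\label{eq:noise}
M_e(\sigma'|\sigma)=(1-\gamma_e)\delta_{\sigma\sigma'}+\gamma_e\pi_{\sigma'},
\end{equation}
and evaluating $\Tr[S\mathcal N_e(S)]$ identifies $\gamma_e$ with Eq.~\eqref{eq:gamma}. Depolarising one replica with probability $\gamma_e$ gives the same matrix. The boundary operators $\rho_i=|00\rangle\langle00|$ and $F_i=\sum_a|aa\rangle\langle aa|$ give the same boundary tensors, up to a factor $q$ per site. Thus
\begin{equation}\label{eq:xeb}
K=q^n\,\overline{\sum_a p(a)\,p_\gamma(a)},
\end{equation}
where $p(a)=|\langle a|W|0\rangle|^2$ and $p_\gamma$ is the output distribution with depolarising noise. We call the right side the \textit{linear cross-entropy}; the usual benchmark subtracts 1 from it. At $\gamma=0$ it is the normalised collision probability.

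\subsection{Stable tensors}

Label the inputs of a two-site gate $1,2$ and its outputs $3,4$. For $T\subseteq\{1,2,3,4\}$, let $w_T$ be the value of $d_{\sigma_1}d_{\sigma_2}G(\sigma_3\sigma_4|\sigma_1\sigma_2)$ when the singlets are on the legs in $T$.

\begin{lemma}\label{lem:fermion}
\textbf{Two-site gates have free-fermion weights.} For every $q\geq2$ and every distribution of a two-site unitary, $w_\emptyset>0$, and there is a complex antisymmetric $4\times4$ matrix $\Omega$ such that
\begin{equation}
w_T=w_\emptyset\,|\Pf\Omega_T|^2\qquad\text{for all }T.
\end{equation}
Here $\Omega_T$ is the principal submatrix on $T$, and its Pfaffian is zero for odd $|T|$.
\end{lemma}

Call a tensor $t$ with binary legs \textit{stable} if $\Phi_t(x)=\sum_\sigma t(\sigma)\prod_ix_i^{\sigma_i}$ is nonzero whenever all $\operatorname{Re}x_i>0$. Multiplying a leg by a positive diagonal matrix preserves stability.

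\begin{lemma}\label{lem:stable}
\textbf{Admissible circuits have stable tensors.} Every tensor in Eq.~\eqref{eq:tensors} that is not identically zero is stable.
\end{lemma}

\noindent\textit{Proofs.} Both lemmas are proved in Appendix~\ref{app:gates}.

\medskip
To pass to Ising spins $s\in\{0,1\}$, apply the Hadamard matrix $\mathsf H_{s\sigma}=(-1)^{s\sigma}/\sqrt2$ to every leg of $t$, and call the result $\hat t$. Contractions are unchanged, because $\mathsf H$ is orthogonal. The \textit{spin polynomial} of $t$ is
\begin{equation}
\sum_s\hat t(s)\prod_iz_i^{s_i}=\Phi_t(x)\prod_i\frac{1+z_i}{\sqrt2},\qquad x_i=\frac{1-z_i}{1+z_i}.
\end{equation}
So $t$ is stable exactly when its spin polynomial has no zeros in the open unit polydisc. Contracting two legs with \textit{fugacity} $\zeta$ means inserting $\diag(1,\zeta)$ between them in the spin basis.

\begin{lemma}\label{lem:asano}
\textbf{Asano contraction~\cite{Asano}.} A network of stable complex tensors, contracted with fugacities of modulus less than 1, is stable. If it has no open legs, its value is nonzero.
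\end{lemma}

\begin{proof}
A tensor product of stable tensors is stable, so it suffices to contract one pair of legs. Fix all other variables in the open disc, and write the spin polynomial as $A+Bz+B'z'+Czz'$. On $z=z'$ it has no root in the open disc. Hence $A\neq0$ and $|C|\le|A|$. The contracted polynomial $A+\zeta C$ is therefore nonzero.
\end{proof}

\section{Spectral form factor}\label{sec:sff}

\subsection{Circle theorem}

\begin{theorem}\label{thm:circle}
\textbf{Lee--Yang theorem for the SFF.} For every admissible circuit, $K(z_1,\dots,z_n)\neq0$ whenever all $|z_i|<1$. The polynomial $K(z)=K(z,\dots,z)$ has degree $n$, satisfies $K(1/q)=1$, and has all its zeros on the unit circle.
\end{theorem}

\begin{proof}
At $z_i=1/q$ the product in Eq.~\eqref{eq:K} equals $2^n\pi_\sigma$. Since $P$ preserves $\pi$, we get $K=1$ there.

By Eq.~\eqref{eq:K}, $K$ is a constant multiple of the spin polynomial of the network with its input legs left open. Give every contraction a fugacity $\zeta\in(0,1)$. By Lemmas~\ref{lem:stable} and \ref{lem:asano}, the resulting polynomial has no zeros in the open polydisc. As $\zeta\to1$ it converges to $K$, which is not identically zero. By Hurwitz's theorem, $K$ has no zeros there either.

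Only even $|\sigma|$ contribute to Eq.~\eqref{eq:K}, so $z^nK(1/z)=K(z)$. Since $K(0)\neq0$, the degree is $n$. The same symmetry excludes zeros outside the circle.
\end{proof}

This proves Eq.~\eqref{eq:main}. In particular, $n^{-1}\log K(z)$ is analytic on $|z|<1$ and locally bounded there, uniformly over all admissible circuits. By Vitali's theorem, every thermodynamic limit is analytic for $-1<z<1$, however the depth scales with $n$.

The proof also covers $\mathcal T^2=-1$ on each site. Take $U=J^\dagger W^TJW$, where $J=j^{\otimes n}$ and $j$ is an antisymmetric unitary. Then $F_i(\sigma)\propto\delta_{\sigma1}$, the number $z_i$ is computed from $v_ij^\dagger$, and $z^nK(1/z)=(-1)^nK(z)$. Exact symmetry now lies at $z=-1$.

\subsection{Emergent Ising chain}

\begin{corollary}\label{cor:chain}
For every admissible circuit there are numbers $\alpha_1,\dots,\alpha_{n-1}\in[-1,1]$ such that, for all $z$,
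\begin{equation}
K(z)=K(0)\sum_{s\in\{0,1\}^n}z^{|s|}\prod_{k:\,s_k\neq s_{k+1}}\alpha_k .
\end{equation}
\end{corollary}

\begin{proof}
For a real polynomial $\varphi$ of degree $k$, write $\varphi^*(z)=z^k\varphi(1/z)$. The monic polynomial $\varphi=K'/[nK(0)]$ has its zeros in the closed disc, by the Gauss--Lucas theorem. Differentiating $K(z)=z^nK(1/z)$ gives $K/K(0)=z\varphi+\varphi^*$.

Every real monic polynomial with zeros in the open disc is generated by the Szeg\H{o} recursion $\varphi_0=1$, $\varphi_k=z\varphi_{k-1}+\alpha_k\varphi_{k-1}^*$, with $\alpha_k\in(-1,1)$~\cite{Simon}. By compactness the same holds for the closed disc, with $\alpha_k\in[-1,1]$. By induction, $\varphi_k^*$ and $z\varphi_k$ are the partition functions of $k+1$ spins with the last spin fixed to $0$ and to $1$, respectively.
\end{proof}

This link between the Szeg\H{o} recursion and Ising chains is known~\cite{DMY}. The open chain of Ref.~\cite{WSC} has the same form with equal positive weights. Here the weights can vary and can be negative, and $k$ need not be a position in space.

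\subsection{Purities}

\begin{corollary}\label{cor:purity}
Let $\varrho_A$ be the reduced state on $A$ of the output of an admissible circuit applied to $|0\rangle^{\otimes n}$. Then all zeros of
$\mathcal P(y)=\sum_{A}\overline{\Tr\varrho_A^2}\;y^{|A|}$ lie on the unit circle.
\end{corollary}

\begin{proof}
Write the circuit as $W^\dagger$, so that $W$ is admissible too. The singlets of two copies of $W^\dagger|0\rangle^{\otimes n}$ have the distribution $P^*(\sigma)=P(0|\sigma)\pi_\sigma/\pi_{0\cdots0}$. The purity of $A$ is the expectation of the swap on $A$, so
\begin{equation}\label{eq:purity}
\mathcal P(y)=\sum_\sigma P^*(\sigma)\prod_i[1+(-1)^{\sigma_i}y]=\Big(1+\frac yq\Big)^nK\Big(\frac{qy+1}{q+y}\Big).
\end{equation}
The second equality follows from Eq.~\eqref{eq:K}, since $1\pm z=(q\pm1)(1\pm y)/(q+y)$. This M\"obius map preserves the unit circle, so the $n$ zeros of $K$ give all $n$ zeros of $\mathcal P$.
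\end{proof}

This is a real constraint on entanglement. For the five-qubit GHZ state, $2\mathcal P=(1+y)(2y^4+3y^3+7y^2+3y+2)$, and the quartic has no zero on the circle.

\subsection{Examples}

\textit{Larger gates.} Let $q=2$, and let $g=\exp(i\eta\,\mathsf Z^{\otimes k})$ with $\mathsf Z$ the Pauli matrix. On each doubled site use the basis $|00\rangle,|11\rangle,|\psi^\pm\rangle$, where $|\psi^-\rangle$ is the singlet. If the number of sites in a state $|\psi^\pm\rangle$ is odd, $g\otimes g$ acts trivially. Otherwise it exchanges $\psi^+\leftrightarrow\psi^-$ on all those sites with probability $p=\sin^22\eta$. For a single gate with $k=n=4$, this gives
\begin{equation}
K(z)\propto(1+z)^4\Big(1-\frac{25}{81}p+\frac83p\,x^2+p\,x^4\Big),\qquad x=\frac{1-z}{1+z}.
\end{equation}
For $0<p<81/169$ the roots in $x^2$ are not real, so the zeros leave the circle.

Three sites already suffice to break the site-dependent statement. Apply $g$ to sites $1,2,3$, and then a Haar-random gate to sites $3,4$. As $p\to0$, the probability $P(0|\sigma)$ is of exact order $p$ for singlets on $\{1,2\}$, and of order 1 for $\{3,4\}$. It is $O(p)$ for the other pairs and zero for four singlets. Set $x_1=x_2$ and $x_3=x_4$, and rescale these two variables by positive constants. For small $p$ the generating polynomial becomes proportional to $1+x^2+2\beta xx'+x'^2$, with $0\le\beta<1$. This has a zero with $x'=\bar x$ and $\arg x$ just below $\pi/2$.

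\textit{A singularity at exact TRS.} Place qudits on the edges of a square lattice. Apply four-site Haar-random gates around the even vertices, and then around the odd vertices. By Eq.~\eqref{eq:haar}, $K(z)$ is a power of $1+z^4$ times a constant times the high-temperature expansion of the Ising model with $\tanh J=(q-1)/(q+1)$. The field acts on the even vertices, with $\tanh h=\frac{q^4+1}{q^4-1}\frac{1-z^4}{1+z^4}$. For $q\geq3$ we have $\tanh J>\sqrt2-1$, so the model is spontaneously magnetised~\cite{Yang}. The limit of $n^{-1}\log K$ then has a kink at $z=1$.

\section{TRS breaking in the bulk}\label{sec:bulk}

If the entries of $M_e$ are positive, define the \textit{fugacity of the wire} by
\begin{equation}\label{eq:zeta}
\zeta_e=\frac{1-x_e}{1+x_e},\qquad x_e=\sqrt{\frac{M_e(0|1)M_e(1|0)}{M_e(0|0)M_e(1|1)}}.
\end{equation}
For $0<r<1$, call a two-replica average \textit{$r$-broken} if every $M_e$ has positive entries and $|\zeta_e|\le r$. For Eq.~\eqref{eq:noise} we have $\sqrt3\gamma_e/4\le x_e\le1$. So TRS breaking with all $\gamma_e\geq\gamma>0$ is $r$-broken with $r=e^{-\gamma/2}$.

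Two wires are adjacent if they meet at a gate. Two circuits \textit{agree to distance $\ell$} around a gate if they have the same wires within distance $\ell$ of that gate's wires, with the same tensors on these wires and at their ends.

\begin{theorem}\label{thm:bulk}
\textbf{Absence of phase transitions.} Consider two-replica averages of admissible circuits whose gates act on at most $m$ sites.
\begin{enumerate}
\item[(i)] Suppose that two $r$-broken averages agree to distance $\ell$ around a gate. Replace that gate, in both, by the same admissible gate. The two resulting changes of $\log Z$ differ by at most $4\,[2/(1-r)]^{2m}\,r^\ell$.
\item[(ii)] Suppose that the tensors come from a finite list that depends analytically on a real parameter $\lambda$, and that all wire matrices have positive entries at $\lambda_0$. Then $Z\neq0$ on a complex disc around $\lambda_0$ that is independent of the size, depth and geometry. Every limit of $|\E|^{-1}\log Z$ on a real neighbourhood of $\lambda_0$ is analytic at $\lambda_0$.
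\end{enumerate}
\end{theorem}

\noindent\textit{Proof.} See Appendix~\ref{app:bulk}. The passage from zeros to analyticity and clustering follows Lebowitz and Penrose~\cite{LP}.

\medskip
The correlation length in (i) is at most $2/\gamma$, at all depths and in all dimensions. Measuring a qudit with probability less than 1 multiplies $M_e$ by a positive diagonal matrix, which leaves $\zeta_e$ unchanged. So any fixed rate of depolarising noise also removes the measurement transition from the two-replica free energy. There is no conflict with the transition of the cross-entropy benchmark~\cite{Ware}, which occurs at noise rates of order $1/n$.

\section{Evaluating the spectral form factor}\label{sec:alg}

An \textit{$\varepsilon$-approximation} of a positive number is an estimate of its logarithm to within $\varepsilon<1/e$. The input is the circuit with its tensors, and time counts arithmetic operations. Randomised algorithms succeed with probability at least $3/4$.

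\begin{theorem}\label{thm:alg}
\textbf{Efficient evaluation.} For admissible circuits of any depth and geometry, the following $\varepsilon$-approximations can be computed.
\begin{enumerate}
\item[(a)] Any $r$-broken two-replica average with gates of bounded size, deterministically, in time $(|\E|/\varepsilon)^{O(1/(1-r))}$.
\item[(b)] The SFF $K(z)$ at fixed $z\in(-1,1)$, with no breaking in the bulk, by a randomised algorithm in time $|\E|\,(2n)^{O(\log(n/\varepsilon))}$.
\item[(c)] The SFF \eqref{eq:xeb}, when all gates are Haar-random and the $\gamma_e\in[0,1]$ are arbitrary, by a randomised algorithm in time polynomial in $|\E|$ and $1/\varepsilon$. This includes exact TRS, and hence the collision probability.
\end{enumerate}
\end{theorem}

\noindent\textit{Proof.} Parts (a) and (b) are proved in Appendix~\ref{app:interp} by Taylor interpolation~\cite{Barvinok,PR}, which Ref.~\cite{LSS} applied to the Ising model. Part (c) is proved in Appendix~\ref{app:haar}.

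\medskip
Part (c) does not follow directly from the algorithm for Ising ferromagnets~\cite{JS93}. Equation~\eqref{eq:haar} contains a bond with $\tanh J=D_0/D_1>1$, which is the negative Weingarten weight in this basis. We reduce the problem to counting matchings instead, and control that count with the fact that breaking TRS in the bulk can only lower the SFF.

\section{Discussion and outlook}\label{sec:outlook}

The ferromagnetic character that Ref.~\cite{WSC} found at $q=\infty$ survives, in the sense of Lee and Yang, for qubits with arbitrary two-site gates and one-site randomisation. It needs neither chaos nor a scaling limit. It comes from an inequality that holds for all two-site unitaries and is saturated by CZ and iSWAP.

Three questions remain. First, at exact TRS we have a polynomial-time algorithm only for Haar-random gates, and CZ and iSWAP circuits are the natural next cases. Second, the theorem does not say how the zeros are distributed on the circle. In particular, it does not say at what depth they reach $z=1$ in brickwork circuits in two or more dimensions. Third, the Floquet SFF involves more than two replicas, and we do not know whether it has any comparable zero-free region.

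\appendix

\section{Gate tensors}\label{app:gates}

\begin{proof}[Proof of Lemma~\ref{lem:fermion}]
Regard $g$ as a normalised pure state on its four legs, and let $p_A$ be the averaged purity of the legs in $A$. Expanding the projectors gives
\begin{equation}
w_T=\frac{q^4}{16}\sum_{A\subseteq\{1,2,3,4\}}(-1)^{|A\cap T|}p_A .
\end{equation}
Since $p_A=p_{A^c}$, this vanishes for odd $|T|$. Unitarity gives $p_{\{i\}}=1/q$ and $p_{\{1,2\}}=c$, where $c=q^{-2}\le1/4$. The remaining purities, $a=p_{\{1,3\}}$ and $b=p_{\{1,4\}}$, are at least $c$. Put $\kappa=a+b$ and $\delta=a-b$. In units of $q^4/8$,
\begin{equation}
\begin{gathered}
w_\emptyset=1+c+\kappa+4/q,\qquad w_{1234}=1+c+\kappa-4/q,\\
w_{12}=w_{34}=1+c-\kappa,\qquad w_{13}=w_{24}=1-c+\delta,\qquad w_{14}=w_{23}=1-c-\delta .
\end{gathered}
\end{equation}
All these weights are nonnegative. Together with $a,b\geq c$, this gives
\begin{equation}
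2c\le\kappa\le1+c,\qquad|\delta|\le\kappa-2c .
\end{equation}
Define four lengths,
\begin{equation}
l_0=\sqrt{w_\emptyset w_{1234}}=\sqrt{(1+c+\kappa)^2-16c},\qquad l_1=1+c-\kappa,\qquad l_\pm=1-c\pm\delta .
\end{equation}

We claim that each length is at most the sum of the other three. From $\kappa\le1+c$ we get $l_0\le2(1-c)=l_++l_-$. From $\kappa\geq2c$ we get $l_1\le1-c\le l_++l_-$. It remains to show that $|l_+-l_-|\le l_0+l_1$. We have
\begin{equation}
|l_+-l_-|=2|\delta|\le2\kappa-4c=l_1+(3\kappa-1-5c).
\end{equation}
If $\kappa\le3c$, the last bracket is at most $4c-1\le0$. If $\kappa>3c$, it is at most $l_0$, because
\begin{equation}
l_0^2-(3\kappa-1-5c)^2=8(\kappa-3c)(1+c-\kappa)\geq0 .
\end{equation}
This proves the claim. For CZ and iSWAP, $\{a,b\}=\{1/2,1/4\}$ and $|l_+-l_-|=l_0+l_1$.

Now choose $\Omega$ with $|\Omega_{ij}|^2=w_{ij}/w_\emptyset$. The three terms of
$\Pf\Omega=\Omega_{12}\Omega_{34}-\Omega_{13}\Omega_{24}+\Omega_{14}\Omega_{23}$
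have moduli $l_1/w_\emptyset$, $l_+/w_\emptyset$ and $l_-/w_\emptyset$, and their phases are free. By the claim, the four lengths are the sides of a possibly degenerate plane quadrilateral. We can therefore choose the phases so that $|\Pf\Omega|=l_0/w_\emptyset$. Then $|\Pf\Omega|^2=w_{1234}/w_\emptyset$, as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Let all variables have positive real part.

\textit{Two-site gates.} The tensors $G$ and $w$ differ by positive rescalings of legs. For antisymmetric $4\times4$ matrices, expanding the Pfaffian of $\left(\begin{smallmatrix}A&1\\-1&-B\end{smallmatrix}\right)$ gives the standard identity
\begin{equation}
\Big(1+\sum_{i<j}A_{ij}B_{ij}+\Pf A\,\Pf B\Big)^2=\det(1-AB).
\end{equation}
Take $X=\diag(x_1,\dots,x_4)$, $A=X\Omega X$ and $B=\bar\Omega=-\Omega^\dagger$. By Lemma~\ref{lem:fermion},
\begin{equation}
\big(\Phi_w(x)/w_\emptyset\big)^2=\det X\,\det\big(X^{-1}+\Omega X\Omega^\dagger\big).
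\end{equation}
The last matrix has positive definite Hermitian part, so it is invertible.

\textit{Haar-random gates.} Let $\mathrm{ev}(x)$ and $\mathrm{od}(x)$ be the parts of $\prod_i(1+x_i)$ of even and odd degree. The number $\omega=\prod_i\frac{1-x_i}{1+x_i}$ satisfies $|\omega|<1$. Hence $\mathrm{ev}\neq0$, and $\mathrm{od}/\mathrm{ev}=(1-\omega)/(1+\omega)$ has positive real part. After rescaling the output legs, Eq.~\eqref{eq:haar} has the polynomial $\mathrm{ev}(x)\mathrm{ev}(x')/D_0+\mathrm{od}(x)\mathrm{od}(x')/D_1$. It is nonzero, because a product of two numbers with positive real part is never a negative real number.

\textit{Wires and boundaries.} Write the polynomial of a wire as $(t_{00}+t_{10}x)+x'(t_{01}+t_{11}x)$. Both brackets lie in the cone spanned by $1$ and $x$, whose opening is less than $\pi/2$, and at least one is nonzero. Multiplication by $x'$ rotates by less than $\pi/2$, so the two terms cannot cancel. A boundary tensor is the case $t_{01}=t_{11}=0$.
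\end{proof}

\section{Fugacity expansion}\label{app:bulk}

Let $f$ be affine in each of $k$ variables, with $f(0)=1$ and no zeros in the open unit polydisc. Factorising its restrictions to complex lines through the origin gives two facts:
\begin{equation}\label{eq:facts}
\text{every coefficient of $f$ has modulus at most }1;\qquad |f(y)|\geq(1-r)^k\ \text{ if all }|y_i|\le r .
\end{equation}

With $x_e$ as in Eq.~\eqref{eq:zeta}, a positive wire matrix factorises as
\begin{equation}\label{eq:factor}
M_e=\diag\Big(M_e(0|0),\frac{M_e(1|0)}{x_e}\Big)\begin{pmatrix}1&x_e\\x_e&1\end{pmatrix}\diag\Big(1,\frac{M_e(0|1)}{x_eM_e(0|0)}\Big).
\end{equation}
The middle factor is $(1+x_e)\,\mathsf H\diag(1,\zeta_e)\mathsf H$. Absorb the positive diagonal matrices and the scalar into the neighbouring gate and boundary tensors. These \textit{dressed} tensors $t_\nu$ are nonnegative and stable. Identifying a spin configuration with the set $A$ of wires on which $s=1$, we obtain
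\begin{equation}\label{eq:polymer}
Z=Z(\zeta)=Z(0)\sum_{A\subseteq\E}C(A)\prod_{e\in A}\zeta_e,\qquad C(A)=\prod_\nu\frac{\hat t_\nu(A)}{\hat t_\nu(\emptyset)},\qquad Z(0)=\prod_\nu\hat t_\nu(\emptyset)>0 .
\end{equation}
By Lemma~\ref{lem:asano}, $Z(\zeta)$ has no zeros in the open polydisc. The weight $C(A)$ is the product of the weights of the connected components of $A$. Consequently, \textit{every monomial in the Taylor series of $\log Z(\zeta)$ is supported on a connected set of wires}, and its coefficient depends only on the dressed tensors at the ends of those wires.

\begin{proof}[Proof of Theorem~\ref{thm:bulk}(i)]
Let $Y$ be the set of the $k\le2m$ wires of the gate. Remove its dressed tensor $t$ and the fugacities on $Y$. Multiply all other fugacities by a complex number $\tau$. For $A\subseteq Y$, let $R_A(\tau)$ be the value of this open network with spins $A$ on $Y$, divided by its value with spins $\emptyset$.

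For $|\tau|<1/r$ the open network is stable. So $R_A$ is analytic there, and $|R_A|\le1$ by Eq.~\eqref{eq:facts}. The logarithm of $\sum_AR_A(\tau)\prod_{e\in A}y_e$ contains only monomials whose support is connected and meets $Y$. The coefficient of $\tau^j$ in $R_A$ therefore involves only wires within distance $j$ of $Y$, and their dressed end tensors involve only wires within distance $j+1$. For the two circuits these coefficients agree when $j<\ell$. By the Schwarz lemma, the two values of $R_A(1)$ differ by at most $2r^\ell$.

Restoring the gate multiplies the value of the open network at $\emptyset$ by $\hat t(\emptyset)N_t$, where
\begin{equation}
N_t=\sum_{A\subseteq Y}\frac{\hat t(A)}{\hat t(\emptyset)}R_A(1)\prod_{e\in A}\zeta_e .
\end{equation}
As a polynomial in the $\zeta_e$ with $e\in Y$, this is real, equals 1 at the origin, and has no zeros in the open polydisc. Hence $N_t\geq(1-r)^k$. Since $|\hat t(A)|\le\hat t(\emptyset)$, the two values of $\log N_t$ differ by at most $2^{k+1}r^\ell/(1-r)^k$. Replacing $t$ by $t'$ changes $\log Z$ by $\log[\hat t'(\emptyset)/\hat t(\emptyset)]+\log N_{t'}-\log N_t$. The first term is the same for both circuits, and the bound follows.
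\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bulk}(ii)]
By Eq.~\eqref{eq:factor}, the fugacities and dressed tensors form a finite list that is analytic near $\lambda_0$. Choose $\chi<1$ with all $|\zeta_e|<\chi^2$ at $\lambda_0$. The spin polynomials at $\lambda_0$ have no zeros on the closed polydisc of radius $\chi$. By compactness, both properties persist on a complex disc around $\lambda_0$.

Move a factor $\chi$ from each fugacity onto each of the two adjacent legs. The tensors are now stable, and the fugacities have modulus less than 1. Lemma~\ref{lem:asano} gives $Z\neq0$ throughout the disc.

On a slightly smaller disc the functions $Z^{1/|\E|}$ are analytic, zero-free and uniformly bounded. At $\lambda_0$ they are bounded away from zero, by Eqs.~\eqref{eq:facts} and \eqref{eq:polymer}. The theorems of Vitali and Hurwitz show that any limit is analytic and nonzero.
\end{proof}

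\section{Taylor interpolation}\label{app:interp}

\begin{proof}[Proof of Theorem~\ref{thm:alg}(a)]
The polynomial $\tau\mapsto Z(\tau\zeta)/Z(0)$ has degree at most $|\E|$ and no zeros in $|\tau|<1/r$. Its logarithm is therefore $\sum_{k\ge1}a_k\tau^k$ with $|a_k|\le|\E|r^k/k$. At $\tau=1$, stopping the sum at $k_0=\lceil\log(|\E|/\varepsilon)/(1-r)\rceil$ causes an error of at most $\varepsilon$.

For $B\subseteq\E$, let $Z_B(\tau)$ be this polynomial with the fugacities outside $B$ set to zero. Inclusion and exclusion selects the monomials with a given support, and these supports are connected. Thus
\begin{equation}
a_k=\sum_{\substack{A\text{ connected}\\|A|\le k}}\ \sum_{B\subseteq A}(-1)^{|A\setminus B|}\,[\tau^k]\log Z_B(\tau).
\end{equation}
The wires form a graph of bounded degree. It has at most $|\E|e^{O(k)}$ connected sets of size at most $k$, and they can be listed in time $\mathrm{poly}(|\E|)e^{O(k)}$~\cite{PR}. Each inner sum is computed from Eq.~\eqref{eq:polymer} in time $e^{O(k)}$. The total time is $\mathrm{poly}(|\E|)e^{O(k_0)}$.
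\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}(b)]
By Eq.~\eqref{eq:purity}, it suffices to approximate $\mathcal P(y)=\sum_ke_ky^k$ at $y=(qz-1)/(q-z)$, where $|y|<1$. By Corollary~\ref{cor:purity}, $\log\mathcal P(y)=\sum_ka_ky^k$ with $|a_k|\le n/k$. So $k_0=O(\log(n/\varepsilon))$ terms give an error of at most $\varepsilon/2$.

The coefficient $e_k$ is the mean, under $P^*$, of the $k$th elementary symmetric polynomial in the signs $(-1)^{\sigma_i}$. This random variable is bounded by $n^k$. We can sample $P^*$ in time $O(|\E|)$ by running the stochastic matrices of $W^\dagger$ from $\sigma=0$. Now
\begin{equation}
a_k=\sum_{j\geq1}\frac{(-1)^{j-1}}j\sum_{\substack{k_1+\dots+k_j=k\\ k_i\ge1}}e_{k_1}\cdots e_{k_j}.
\end{equation}
If each $e_k$ is estimated to within $\eta n^k$, the error in $a_k$ is at most $\eta(2n)^k$. It suffices to take $\eta=\varepsilon(2n)^{-k_0}/(2k_0)$. By Hoeffding's inequality, $O(\eta^{-2}\log 2k_0)$ samples achieve this for all $k\le k_0$.
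\end{proof}

\section{Haar-random gates and matchings}\label{app:haar}

We prove Theorem~\ref{thm:alg}(c). We use two results on graphs with nonnegative edge weights, where the weight of a matching is the product of the weights of its edges. First, the generating polynomial of matchings by size has only real negative zeros~\cite{HL}. Second, the total weight of all matchings has a randomised $\varepsilon$-approximation in time polynomial in the size of the graph, the largest edge weight and $1/\varepsilon$~\cite{JS89}. The recently announced algorithm for perfect matchings in general graphs~\cite{OpenAI} is not needed.

Qudits that meet no gate factor out, so we discard them. By Eq.~\eqref{eq:K}, $K$ is a known multiple of $P(0|0)$, where $P$ now includes the wire matrices \eqref{eq:noise}.

\textit{Step 1: $K$ is nonincreasing in each $\gamma_e\in[0,1]$.} This is the familiar positivity of the expansion in operator strings~\cite{AGLLV}. Let $o_\mu$ be a Hermitian operator basis with $o_0=1$ and $\Tr o_\mu o_{\mu'}=q\delta_{\mu\mu'}$. In place of $\Pi_0,\Pi_1$, use the orthogonal basis consisting of $1$ and $Q=qS-1=\sum_{\mu\neq0}o_\mu\otimes o_\mu$. A wire acts as $\diag(1,1-\gamma_e)$. The entries of a gate are positive multiples of sums of averaged squares $[\Tr(O'gOg^\dagger)]^2$, with $O,O'$ Hermitian strings. The boundary entries are positive, since $\braa1Q\kett1=q(q-1)$. So $K$ is a polynomial in the $1-\gamma_e$ with nonnegative coefficients.

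\textit{Step 2: reduction to three legs.} A \textit{check} is a tensor equal to 1 on patterns of even weight and to 0 otherwise. By Eq.~\eqref{eq:haar}, a gate consists of an input check and an output check joined through $\diag(1/D_0,1/D_1)$, once the factors $d_{\sigma'}$ are moved onto the outgoing wires.

Give each wire tensor a third leg carrying $\sigma+\sigma'$ modulo 2, and attach all these legs to one auxiliary check. That check is satisfied automatically, because the circuit starts and ends with no singlets. Absorb the boundary conditions into the initial and final wires. Finally, split every check with more than three legs into a tree of three-leg checks.

Every tensor now has at most three legs and vanishes on odd patterns. Normalise it so that $t(\emptyset)=1$. Its entries are then at most 3. Let $L=O(|\E|)$ be the number of contracted pairs of legs, which we call links. Every link touches a check.

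\textit{Step 3: the graph.} Following Fisher~\cite{Fisher}, take one vertex for each leg. Join the two legs of each link by an edge of weight 1. Join legs $i,j$ of the same tensor by an internal edge of weight $t(\{i,j\})$. Given a matching, set $\sigma=1$ on the legs covered by internal edges. Each tensor contains at most one such edge, so the weight of the matching is the product of the tensor entries.

Let $\mathsf m_j$ be the total weight of the matchings that miss $2j$ vertices. Perfect matchings correspond exactly to configurations in which the two legs of every link agree. Hence $\mathsf m_0$ is a known multiple of $K$, and $\mathsf m_0\geq1$.

\textit{Step 4: $\mathsf m_1\le(L+72L^2)\,\mathsf m_0$.} If the two missed vertices lie on the same link, adding that link gives a perfect matching. Such matchings contribute at most $L\,\mathsf m_0$.

Otherwise there are exactly two links whose legs disagree. Fix these two links. Each disagreement turns one of the original checks from even to odd. If both affect the same check, they cancel, and the total weight is $\mathsf m_0$. If they do not, drop the auxiliary check, which can only increase the weight. What remains is the original circuit with one or two modified gates.

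Since $D_0/D_1\le3$, a gate with both checks reversed is entrywise at most $3G$. Similarly, a gate with one check reversed is at most $3G'$, where $G'$ is $G$ preceded by a flip of one input. Resampling that input from $\pi$ flips it with probability at least $\pi_1\geq1/4$. So $G'$ is at most 4 times $G$ preceded by this resampling. The resampling amounts to setting $\gamma_e=1$ on that wire, which does not increase $K$, by Step 1. Each pair of links therefore contributes at most $12^2\,\mathsf m_0$, and there are fewer than $L^2/2$ pairs.

\textit{Step 5: conclusion.} Since its zeros are real and negative, $\sum_j\mathsf m_j\mu^j=\mathsf m_0\prod_i(1+\beta_i\mu)$ with $\beta_i\geq0$ and $\sum_i\beta_i=\mathsf m_1/\mathsf m_0$. For $\mu=\varepsilon/[2(L+72L^2)]$, Step 4 gives
\begin{equation}
\mathsf m_0\le\sum_j\mathsf m_j\mu^j\le e^{\varepsilon/2}\,\mathsf m_0 .
\end{equation}
The graph has $2L$ vertices, so the middle sum is $\mu^L$ times the total weight of all matchings after every edge weight is divided by $\mu$. These weights are at most $3/\mu$, which is polynomial in $|\E|$ and $1/\varepsilon$. The algorithm of Ref.~\cite{JS89}, run with accuracy $\varepsilon/2$, completes the proof. \qed

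\begin{thebibliography}{99}
\bibitem{BGS} O. Bohigas, M. J. Giannoni and C. Schmit, Phys. Rev. Lett. \textbf{52}, 1 (1984).
\bibitem{NVH} A. Nahum, S. Vijay and J. Haah, Phys. Rev. X \textbf{8}, 021014 (2018).
\bibitem{CDC} A. Chan, A. De Luca and J. T. Chalker, Phys. Rev. Lett. \textbf{121}, 060601 (2018).
\bibitem{WSC} W. Wu, S. Shivam and A. Chan, \textit{Many-body quantum chaos and time reversal symmetry}, arXiv:2503.23475.
\bibitem{censor} D. Belkin, J. Allen and B. K. Clark, \textit{Absence of censoring inequalities in random quantum circuits}, arXiv:2502.15995.
\bibitem{LY} T. D. Lee and C. N. Yang, Phys. Rev. \textbf{87}, 410 (1952).
\bibitem{HJ} N. Hunter-Jones, \textit{Unitary designs from statistical mechanics in random quantum circuits}, arXiv:1905.12053.
\bibitem{DHB} A. M. Dalzell, N. Hunter-Jones and F. G. S. L. Brand\~ao, PRX Quantum \textbf{3}, 010333 (2022).
\bibitem{Kuo} W.-T. Kuo, A. A. Akhtar, D. P. Arovas and Y.-Z. You, Phys. Rev. B \textbf{101}, 224202 (2020).
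\bibitem{Gao} X. Gao, M. Kalinowski, C.-N. Chou, M. D. Lukin, B. Barak and S. Choi, PRX Quantum \textbf{5}, 010334 (2024).
\bibitem{Ware} B. Ware \textit{et al.}, \textit{A sharp phase transition in linear cross-entropy benchmarking}, arXiv:2305.04954.
\bibitem{Khanna} K. Khanna, A. Kumar, R. Vasseur and A. W. W. Ludwig, \textit{Random quantum circuits with time-reversal symmetry}, arXiv:2501.13161.
\bibitem{Harkin} D. Harkin, C. Y. Leung and A. Chan, arXiv:2606.19331.
\bibitem{Rains} E. M. Rains, IEEE Trans. Inf. Theory \textbf{45}, 2361 (1999).
\bibitem{BAC} D. Belkin, J. Allen and B. K. Clark, \textit{Apparent universal behavior in second moments of random quantum circuits}, arXiv:2510.23726.
\bibitem{Asano} T. Asano, J. Phys. Soc. Jpn. \textbf{29}, 350 (1970).
\bibitem{SF} M. Suzuki and M. E. Fisher, J. Math. Phys. \textbf{12}, 235 (1971).
\bibitem{COSW} Y.-B. Choe, J. G. Oxley, A. D. Sokal and D. G. Wagner, Adv. Appl. Math. \textbf{32}, 88 (2004).
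\bibitem{WBGL} B. Wong, S. Bravyi, D. Gosset and Y. Liu, \textit{Lee-Yang tensors and Hamiltonian complexity}, arXiv:2602.03605.
\bibitem{Jiang} Y. Jiang, C. Liu, Y. Wu and Y. Zhang, \textit{Gate parameter Lee-Yang zeros and dynamical phases in quantum circuits}, arXiv:2605.29838.
\bibitem{Braccia} P. Braccia, P. Bermejo, L. Cincio and M. Cerezo, \textit{Computing exact moments of local random quantum circuits via tensor networks}, arXiv:2403.01706.
\bibitem{Li} Z. Li, \textit{Unstructured random circuits form unitary designs quickly}, arXiv:2612.28380.
\bibitem{Cho} G. Cho, B. Go, H. Jeong, Y. Lim and C. Oh, \textit{Two-dimensional brickwork circuits form approximate unitary 2-designs in logarithmic depth}, arXiv:2612.39505.
\bibitem{AGLLV} D. Aharonov, X. Gao, Z. Landau, Y. Liu and U. Vazirani, \textit{A polynomial-time classical algorithm for noisy random circuit sampling}, arXiv:2211.03999.
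\bibitem{Simon} B. Simon, \textit{Orthogonal Polynomials on the Unit Circle, Part 1} (American Mathematical Society, 2005), Sec. 1.7.
\bibitem{DMY} D. Damanik, P. Munger and W. N. Yessen, J. Stat. Phys. \textbf{153}, 339 (2013).
\bibitem{Yang} C. N. Yang, Phys. Rev. \textbf{85}, 808 (1952).
\bibitem{LP} J. L. Lebowitz and O. Penrose, Commun. Math. Phys. \textbf{11}, 99 (1968).
\bibitem{Barvinok} A. Barvinok, \textit{Combinatorics and Complexity of Partition Functions} (Springer, 2016).
\bibitem{PR} V. Patel and G. Regts, SIAM J. Comput. \textbf{46}, 1893 (2017).
\bibitem{LSS} J. Liu, A. Sinclair and P. Srivastava, J. Stat. Phys. \textbf{174}, 287 (2019).
\bibitem{JS93} M. Jerrum and A. Sinclair, SIAM J. Comput. \textbf{22}, 1087 (1993).
\bibitem{HL} O. J. Heilmann and E. H. Lieb, Commun. Math. Phys. \textbf{25}, 190 (1972).
\bibitem{JS89} M. Jerrum and A. Sinclair, SIAM J. Comput. \textbf{18}, 1149 (1989).
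\bibitem{OpenAI} OpenAI, \textit{A fully polynomial randomized approximation scheme for perfect matchings in general graphs}, preprint, github.com/openai/math (2026).
\bibitem{Fisher} M. E. Fisher, J. Math. Phys. \textbf{7}, 1776 (1966).
\end{thebibliography}

\end{document}
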